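\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\eps}{\varepsilon}

\title{A Smoothing Approach to the Stochastic Control Problem\\ of Gong and Houdr\'e}
\author{Claude}
\date{Autonomous unpublished manuscript}

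\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main results of Gong and Houdr\'e on a degenerate exit-time control problem. The value function is continuous, is independent of the reference stochastic system, obeys the Dynamic Programming Principle, and is the only viscosity solution of polynomial growth of its Hamilton-Jacobi-Bellman boundary value problem. Our hypotheses are weaker than the original ones: continuity and Lipschitz conditions on the coefficients, and an expected time to exit that tends to zero at the boundary, away from one invariant face, uniformly in the control. The proof rests on an elementary smoothing of viscosity subsolutions. It uses neither classical solvability of Bellman equations nor the Crandall-Ishii lemma.
\end{abstract}

\section{Introduction}

The link between a controlled diffusion and its Hamilton-Jacobi-Bellman (HJB) equation is usually made by two separate arguments. Dynamic programming shows that the value function solves the equation in the viscosity sense, and a comparison principle shows that nothing else does. When the diffusion is degenerate and is stopped on leaving a domain, both arguments call for substantial tools.

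Gong and Houdr\'e~\cite{GH} carry out this program for a model of optimal management. Their Theorems 4.3, 4.6 and 4.7 state that the value function is continuous and independent of the reference system, satisfies a strong form of the Dynamic Programming Principle, and is a viscosity solution. Their Theorem 5.1 gives comparison and uniqueness under polynomial growth. The proofs start from classical solutions of uniformly parabolic Bellman equations, follow exit times through three successive limits, and end with the Crandall-Ishii lemma.

This paper proves all four statements; see Theorems \ref{thm:DP}, \ref{thm:exist} and \ref{thm:comp}. Comparison needs only the continuity and Lipschitz conditions of Assumption \ref{as:coef}. The statements about the value function also need the exit-time condition of Assumption \ref{as:exit}. Both assumptions are weaker than their counterparts in~\cite{GH}. The weakening matters, because the decay rate for exit times required there cannot be met, whereas our condition holds as soon as the noise does not vanish in the normal direction on the relevant faces (Remark \ref{rem:exit}).

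The key fact, Proposition \ref{prop:smooth}, is that every viscosity subsolution can be approximated by smooth functions which are almost classical subsolutions. Used as test functions, they give comparison. Inserted into It\^o's formula, they show that a subsolution attaining the boundary data lies below the cost of every control. On the other hand, piecewise constant controls produce such a subsolution lying above the value function. The two must then coincide, and the remaining assertions follow in a few lines. We never perturb the state equation or compare the exit times of two different processes. Apart from calculus, we use only the basic theory of Lipschitz stochastic differential equations.

Section \ref{sec:survey} discusses earlier work and the origin of the ideas used. Section \ref{sec:setting} sets up the problem and proves the smoothing result. Section \ref{sec:exist} treats dynamic programming, continuity and existence. Section \ref{sec:unique} proves comparison, using only Section \ref{sec:setting}, and deduces uniqueness.

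\section{A Brief Literature Survey}\label{sec:survey}

Lions~\cite{Lions} identified viscosity solutions of second-order Bellman equations with value functions. The method of~\cite{GH} follows Fleming and Soner~\cite{FS}, and was extended to nonlocal equations by Gong, Mou and \'Swi\c{e}ch~\cite{GMS}. Obtaining the inequalities of dynamic programming from regularized viscosity semisolutions is an idea of \'Swi\c{e}ch~\cite{Swiech}, whose argument also covers games and uses non-degenerate approximating diffusions.

The simplest earlier route that we know of is the stochastic Perron method of Bayraktar and S\^irbu~\cite{BS}, adapted to exit times by Rokhlin~\cite{Rokhlin}. Two Perron constructions place the value function between a supersolution and a subsolution, and a comparison principle, taken as an input, closes the gap. The standard proof of that input uses the Crandall-Ishii lemma~\cite{CIL}, and hence Alexandrov's theorem and Jensen's lemma. We borrow from~\cite{BS} the plan of finding a subsolution above the value function and getting dynamic programming as a consequence. Here, however, one explicit recursion replaces the two Perron constructions, and a single proposition supplies both the lower bound and comparison. The recursion is Nisio's~\cite{Nisio}, and the passage to its limit is in the spirit of Barles and Souganidis~\cite{BaS}.

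Smooth subsolutions of Bellman equations appear in the work of Fleming and Vermes~\cite{FV}. Krylov~\cite{Krylov} produced them by shaking the coefficients of a control problem and mollifying its value function. Ishii~\cite{Ishii} proved that viscosity subsolutions of linear equations are distributional subsolutions (see also~\cite{HL}); Lemma \ref{lem:const} is the constant-coefficient case, for which we give a direct proof. Sup-convolutions and exponential weights are standard in uniqueness proofs, and the use of couplings there is developed in~\cite{DFKN}. The step that shortens our proof is to test a subsolution along an affine graph in the doubled space. This shows directly that its sup-convolution satisfies the equation with frozen coefficients, so that Krylov's mollification applies. Other recent proofs of comparison without the Crandall-Ishii lemma are due to Zhou, Touzi and Zhang~\cite{ZTZ} and to Qiu~\cite{Qiu}, the latter by shaking. They use different classes of test functions, concern problems without exit, and establish dynamic programming separately.

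\section{Basic Settings and Preliminary Results}\label{sec:setting}

\subsection{The Stochastic Control Problem}

Fix $T,R,H,\varrho>0$, a compact set $\sU\subset\R^3$, and continuous real functions $a,\ell$ on $\sU$. In the model of~\cite{GH}, $\sU$ is a box, $a(u)=Au_1^{\alpha}u_2^{\beta}-u_3$ is the net production, and $\ell(u)=\kappa u_2^{\gamma}$ is the disutility of effort. The state $x=(p,z,\theta)$ records the payoff, a Girsanov density, and the quality of the project. Put
\[
\sO:=(R,\infty)\times(0,\infty)\times(-H,H),\qquad Q:=[0,T)\times\sO,\qquad \partial^*Q:=\Qb\setminus Q .
\]
We treat time as a coordinate. For $y=(t,x)\in\Qb$ and $u\in\sU$, let
\begin{align*}
F(y,u)&:=\big(1,\;b(t,p,u),\;0,\;\vartheta(t)\big), & \cL(y,u)&:=\ell(u)z,\\
G(y,u)&:=\big(0,\;\Sigma(t,p,u),\;-\varrho^{-1}z(\theta+a(u)),\;\sigma(t)\big), & g(y)&:=-pz .
\end{align*}
The cut-off $\zeta_H$ of~\cite{GH} equals $1$ on $\Qb$, so it does not appear.

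\begin{assumption}\label{as:coef}
The functions $\vartheta,\sigma$ are continuous on $[0,T]$. The functions $b,\Sigma$ are continuous on $[0,T]\times[R,\infty)\times\sU$, and Lipschitz in $p$ uniformly in $(t,u)$.
\end{assumption}

This is part of~\cite[Assumption 3.3]{GH}, and it is in force throughout. On $\Qb\times\sU$ it makes $F,G,\cL$ continuous, bounded by $C(1+|x|)$, and locally Lipschitz in $x$ uniformly in $(t,u)$. The constant $C$ may change from line to line.

A \emph{reference system} $\nu$ on $[s,T]$ is a complete filtered probability space with a one-dimensional $(\mathscr F_t)$-Brownian motion $W$. A \emph{control} is a progressively measurable $\sU$-valued process $U$ on $\nu$. Given $y=(s,x)\in\Qb$, let $Y$ solve
\[
dY_t=F(Y_t,U_t)\,dt+G(Y_t,U_t)\,dW_t,\qquad Y_s=y,
\]
until the first time $\tau\le T$ at which $Y\in\partial^*Q$, and set $Y_t:=Y_\tau$ for all $t>\tau$. We write $Y_t=(t\wedge\tau,P_t,Z_t,\Theta_t)$. For a Borel function $\varphi$ on $\Qb$, put
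\[
N^\varphi_t:=\int_s^{t\wedge\tau}\cL(Y_r,U_r)\,dr+\varphi(Y_t).
\]
The cost and the value functions are
\[
J_\nu(y,U):=\E N^g_T,\qquad V_\nu(y):=\inf_U J_\nu(y,U),\qquad V(y):=\inf_\nu V_\nu(y).
\]

Up to $\tau$, the process $P$ solves a Lipschitz equation, and $Z$ is $z$ times a stochastic exponential with bounded integrand. The usual moment estimates (see~\cite[Appendix D]{FS}) thus give, for $q\ge1$ and $h\le 1$, uniformly in $\nu$ and $U$,
\begin{equation}\label{eq:mom}
\E\sup_t P_t^q\le C_q(1+p)^q,\qquad \E\sup_t Z_t^q\le C_qz^q,\qquad \E\sup_{t\le s+h}|Y_t-y|^2\le C(1+|x|^2)h .
\end{equation}
For $\varphi\in C^{1,2}(\Qb)$, define
\[
\cA^u\varphi:=F(\cdot,u)\cdot D\varphi+\tfrac12\,G(\cdot,u)\cdot D^2\varphi\,G(\cdot,u),\qquad \cG^u\varphi:=\cA^u\varphi+\cL(\cdot,u).
\]
Only second derivatives in $x$ occur, since the time component of $G$ is zero. For stopping times $s\le\eta\le\eta'$, It\^o's formula reads
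\begin{equation}\label{eq:ito}
\E N^\varphi_{\eta'}-\E N^\varphi_\eta=\E\int_{\eta\wedge\tau}^{\eta'\wedge\tau}\cG^{U_t}\varphi(Y_t)\,dt ,
\end{equation}
provided that $\varphi$ and its derivatives grow polynomially, or that $Y$ stays in a fixed compact set up to time $\eta'$.

Finally, let $e(y):=\sup_{\nu,U}\E(\tau-s)$, so that $0\le e(y)\le T-s$.

\begin{assumption}\label{as:exit}
For each $\bar y\in[0,T]\times(\partial\sO\setminus\{z=0\})$, we have $e(y)\to0$ as $y\to\bar y$ in $\Qb$.
\end{assumption}

\begin{remark}\label{rem:exit}
(i) Assumption 3.4 of~\cite{GH} asks that $\E\tau\le\psi(\eps)$ within distance $\eps$ of this part of the boundary, with $\psi(\eps)=o(\eps)$. It implies Assumption \ref{as:exit}. We need no counterpart of~\cite[Assumption 4.2]{GH}.

(ii) The rate $o(\eps)$ is in fact impossible, even with $\tau-s$ in place of $\tau$. Take $\chi=(T-t)(H^2-\theta^2)k(p)$ with $0\le k\in C_c^\infty(R,\infty)$. If $z>0$, then $Z$ stays positive and $\chi(Y_\tau)=0$. As $\cA^u\chi$ is bounded, It\^o's formula gives $\chi(y)\le C\,\E(\tau-s)$, a lower bound linear in the distance to $\{\theta=H\}$. Our proofs make no use of this observation.

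(iii) Assumption \ref{as:exit} holds if $\sigma(t)\ne0$ and $\Sigma(t,R,u)\neq0$ for all $t,u$. Indeed, let $d$ be one of the functions $p-R$, $H-\theta$, $H+\theta$. For $r$ small and $\lambda$ large, $\chi=1-\exp(-\lambda d)$ satisfies $\cA^u\chi\le-c<0$ on $\{d\le r\}$ for all $u$. Start from $d(y)<r$, and let $\eta$ be the minimum of $\tau$ and the hitting time of $\{d=r\}$. It\^o's formula gives
\[
c\,\E(\eta-s)+(1-\exp(-\lambda r))\,\mathbb P(\eta<\tau)\le\chi(y).
\]
Since $\tau\le\eta+T\mathbf 1_{\{\eta<\tau\}}$, we get $e\le Cd$.
\end{remark}

Assumption \ref{as:exit} enters only through the next lemma.

\begin{lemma}\label{lem:bdry}
For all $y,\nu,U$,
\[
|J_\nu(y,U)-g(y)|\le\omega(y):=Cz(1+p)\sqrt{e(y)} .
\]
Moreover $\omega\le C(1+|x|^2)$ and, under Assumption \ref{as:exit}, $\omega$ tends to zero at every point of $\partial^*Q$.
\end{lemma}

\begin{proof}
We have $\cG^ug=z\big(-b+\varrho^{-1}\Sigma\,(\theta+a)+\ell\big)$, so $|\cG^ug|\le Cz(1+p)$. By \eqref{eq:ito},
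\[
|J_\nu(y,U)-g(y)|\le C\,\E\Big((\tau-s)\sup_tZ_t\,\sup_t(1+P_t)\Big).
\]
Now use H\"older's inequality, \eqref{eq:mom}, and $\E(\tau-s)^2\le Te(y)$. The boundary points not covered by Assumption \ref{as:exit} have $z=0$ or $s=T$, and there the limit follows from $e(y)\le T-s$.
\end{proof}

\subsection{The HJB Equation and Viscosity Solutions}

In our notation, the boundary value problem of~\cite{GH} is
\begin{equation}\label{eq:HJB}
-\min_{u\in\sU}\cG^uw=0\ \text{ in }Q,\qquad w=g\ \text{ on }\partial^*Q .
\end{equation}

\begin{definition}
Let $w:\Qb\to\R$ be locally bounded. It is a \emph{subsolution} if it is upper semicontinuous and $\min_u\cG^u\varphi(y)\ge0$ whenever $\varphi\in C^{1,2}(\Qb)$ and $w-\varphi$ has a local maximum at $y\in Q$. It is a \emph{supersolution} if it is lower semicontinuous and $\min_u\cG^u\varphi(y)\le0$ whenever $w-\varphi$ has a local minimum at $y\in Q$. It is a \emph{viscosity solution} of \eqref{eq:HJB} if it is both, and equals $g$ on $\partial^*Q$.
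\end{definition}

Local extrema are relative to $\Qb$ and, as in~\cite{GH}, points with $t=0$ are included. The notion of solution is that of~\cite[Definition 3.7]{GH}. We write $w^*$ and $w_*$ for the upper and lower semicontinuous envelopes of $w$ on $\Qb$. If $w$ is continuous at a point, then both envelopes are continuous there and agree with $w$ at that point.

\subsection{Smoothing of Subsolutions}

We begin with constant coefficients, where mollification suffices.

\begin{lemma}\label{lem:const}
Let $\cA_0\psi=F_0\cdot D\psi+\frac12G_0\cdot D^2\psi\,G_0$ with $F_0,G_0\in\R^4$. Let $B\subset\R^4$ be an open ball centered at $y_0$, let $v\in C(\R^4)$, and let $c\in\R$. Suppose that $\cA_0\psi(y)\ge c$ whenever $\psi\in C^\infty(\R^4)$ and $v-\psi$ has a local maximum at $y\in B$. Then $\cA_0(v*\rho)(y_0)\ge c$ for every smooth probability density $\rho$ with $B':=y_0-\operatorname{supp}\rho\subset B$.
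\end{lemma}

\begin{proof}
Only the values of $v$ on $B$ matter, so we may assume that $v$ has compact support. Put $\cR_h\psi(y):=\E\,\psi(y+F_0\xi+G_0W_\xi)$, where $W$ is a Brownian motion on $[0,\infty)$ and $\xi$ is an independent exponential time of mean $h$. The operator $\cR_h$ is a contraction for the supremum norm, it commutes with derivatives and convolutions, and $\cR_h\psi\to\psi$ uniformly as $h\to0$ for $\psi\in C_c$. It\^o's formula gives the resolvent identity
\begin{equation}\label{eq:res}
\cR_h\psi-\psi=h\,\cR_h\cA_0\psi=h\,\cA_0\cR_h\psi,\qquad\psi\in C_c^\infty .
\end{equation}

Take a smooth $\zeta\ge0$ with $\zeta=0$ on $B'$ and $\zeta=1$ on $\partial B$, and let $C=\sup_B|\cA_0\zeta|$. Fix $\eps>0$. If $h$ is small and $\psi\in C_c^\infty$ is uniformly close to $v$, then $\|v-\cR_h\psi\|_\infty<\eps/2$. Hence the maximum of $v-\cR_h\psi-\eps\zeta$ over $\overline B$ is attained at some $\bar y\in B$, where by hypothesis $\cA_0\cR_h\psi(\bar y)\ge c-C\eps$. By \eqref{eq:res}, on $B'$ we have
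\[
v-\cR_h\psi\le(v-\cR_h\psi)(\bar y)\le\|v-\psi\|_\infty-h(c-C\eps).
\]
Letting $\psi\to v$ gives $\cR_hv-v\ge h(c-C\eps)$ on $B'$. Convolve with $\rho$ and apply \eqref{eq:res} to $v*\rho$. This yields $\cR_h\cA_0(v*\rho)(y_0)\ge c-C\eps$. Let $h\to0$, and then $\eps\to0$.
\end{proof}

\begin{proposition}\label{prop:smooth}
Under Assumption \ref{as:coef}, let $w$ be a subsolution, let $E\subset Q$ be compact, and let $\eps>0$. There is $\varphi_\eps\in C^\infty(\R^4)$ such that, for all $y_0\in E$ and $u\in\sU$,
\begin{gather}
w(y_0)-\eps\le\varphi_\eps(y_0)\le\sup\{w(y):y\in\Qb,\ |y-y_0|\le\eps\},\label{eq:close}\\
\cG^u\varphi_\eps(y_0)\ge-\eps .\label{eq:almost}
\end{gather}
\end{proposition}

\begin{proof}
Choose $r>0$ so that $E':=\{y\in\Qb:\operatorname{dist}(y,E)\le r\}\subset Q$. The coefficients are locally Lipschitz in $x$ and locally uniformly continuous. So there is a constant $K$, and for each $k\ge1$ a number $\delta\in(0,1]$, such that
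\begin{equation}\label{eq:mod}
\Delta(y_0,y'):=\sup_{u\in\sU}\sum_{f\in\{F,G,\cL\}}|f(y_0,u)-f(y',u)|\le K|x_0-x'|+\frac1k
\end{equation}
whenever $y_0=(t_0,x_0)$ and $y'=(t',x')$ lie in $E'$ and $|t_0-t'|\le\delta$. Put $\lambda:=2(K+1)^2$ and, for $y=(t,x)\in\R^4$,
\[
\Phi(y,y'):=k\,\mathrm e^{-\lambda t'}|x-x'|^2+\frac{k}{\delta^2}(t-t')^2,\qquad v(y):=\max_{y'\in E'}\big(w(y')-\Phi(y,y')\big).
\]
The function $v$ is continuous. Let $\rho$ be a smooth probability density supported in $\{|y|<\delta/k\}$. We show that $\varphi_\eps:=v*\rho$ works for large $k$. Fix $y_0\in E$ and $u\in\sU$, and let $B$ be the open ball of radius $\delta/k$ about $y_0$. All constants and all lower bounds on $k$ below are independent of $y_0$ and $u$.

\medskip\noindent\textbf{Step 1.} We locate the maximizers. For $y\in B$ we have $\Phi(y,y_0)\le1/k$. Hence any maximizer $y'$ in the definition of $v(y)$ satisfies
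\begin{equation}\label{eq:sand}
w(y_0)-1/k\le v(y)=w(y')-\Phi(y,y')\le w(y').
\end{equation}
In particular $\Phi(y,y')\le2\sup_{E'}|w|+1$, so that
\begin{equation}\label{eq:near}
|x-x'|\le Ck^{-1/2},\qquad|t-t'|\le C\delta k^{-1/2}.
\end{equation}
For large $k$ it follows that $|t_0-t'|\le\delta$ and $|y'-y_0|<\min(r,\eps)$. Thus \eqref{eq:mod} applies, $E'$ is a neighborhood of $y'$ in $\Qb$, and averaging \eqref{eq:sand} gives \eqref{eq:close}.

\medskip\noindent\textbf{Step 2.} We transfer the subsolution inequality to the doubled space. Let $\psi$ be smooth, let $v-\psi$ have a local maximum at $\bar y\in B$, and let $\bar y'$ be a maximizer for $v(\bar y)$. Denote by $F_0,G_0$ the coefficients at $(y_0,u)$, and by $F',G'$ those at $(\bar y',u)$. For smooth $\Psi$ on $\R^4\times\R^4$, set
\[
\cB\Psi:=(F_0,F')\cdot D\Psi(\bar y,\bar y')+\tfrac12(G_0,G')\cdot D^2\Psi(\bar y,\bar y')\,(G_0,G').
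\]
We claim that $\Psi(y,y'):=\psi(y)+\Phi(y,y')$ satisfies
\begin{equation}\label{eq:coupled}
\cB\Psi+\cL(\bar y',u)\ge0 .
\end{equation}

The function $w(y')-\Psi(y,y')$ has a local maximum on $\R^4\times\Qb$ at $(\bar y,\bar y')$. Varying $y$ alone shows that $D_y\Psi=0$ and $D_y^2\Psi\ge0$ there. Moreover, for any $4\times4$ matrix $M$, the function
\[
y'\longmapsto w(y')-\Psi\big(\bar y+M(y'-\bar y'),\,y'\big)
\]
has a local maximum at $\bar y'$. Since $w$ is a subsolution, at $(\bar y,\bar y')$ we get
\[
(MF',F')\cdot D\Psi+\tfrac12(MG',G')\cdot D^2\Psi\,(MG',G')+\cL(\bar y',u)\ge0 .
\]
Because $D_y\Psi=0$, we may replace $MF'$ by $F_0$. If $G'\ne0$, choose $M$ with $MG'=G_0$, and \eqref{eq:coupled} follows. If $G'=0$, it follows on adding $\frac12G_0\cdot D_y^2\Psi\,G_0\ge0$.

\medskip\noindent\textbf{Step 3.} We estimate $\cB\Phi$. Write $d=|\bar x-\bar x'|$ and $\Delta=\Delta(y_0,\bar y')$. By \eqref{eq:mod}, $d+\Delta\le(K+1)(d+1/k)$, and so $(d+\Delta)^2\le\lambda(d^2+k^{-2})$. The term $(t-t')^2$ contributes nothing to $\cB\Phi$, since $F_0,F'$ both have time component $1$ and $G_0,G'$ have time component $0$. Therefore
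\[
\cB\Phi\le k\,\mathrm e^{-\lambda\bar t'}\big(-\lambda d^2+2d\Delta+\Delta^2\big)\le\lambda/k .
\]
Let $\cA_0$ be the operator with constant coefficients $F_0,G_0$. Then $\cB\Psi=\cA_0\psi(\bar y)+\cB\Phi$. Also $\Delta\le Ck^{-1/2}$ by \eqref{eq:near}. So for large $k$, \eqref{eq:coupled} gives
\[
\cA_0\psi(\bar y)\ge-\cL(y_0,u)-\Delta-\lambda/k\ge-\cL(y_0,u)-\eps .
\]
By Lemma \ref{lem:const}, $\cA_0\varphi_\eps(y_0)\ge-\cL(y_0,u)-\eps$. This is \eqref{eq:almost}, because $\cA_0$ and $\cA^u$ agree at $y_0$.
\end{proof}

\section{Existence of a Viscosity Solution}\label{sec:exist}

We first construct a subsolution above every $V_\nu$. Next we show that it lies below every cost, which identifies it with $V$ and yields dynamic programming. Continuity and the supersolution property come last.

\subsection{A Subsolution Above the Value Function}

For a Borel function $\varphi$ of polynomial growth and $y=(s,x)\in\Qb$, let $S_h^u\varphi(y):=\E N^\varphi_{s+h}$, computed with the constant control $u$. We use the following standard consequences of strong solvability, the Markov property at deterministic times, and \eqref{eq:mom}. The function $S_h^u\varphi$ does not depend on $\nu$, is Borel, has polynomial growth, and equals $\varphi$ on $\partial^*Q$. The operators $S_h^u$ preserve order, and $S^u_{h+h'}=S^u_hS^u_{h'}$. Finally, on any event of $\mathscr F_t$ on which a control equals $u$ throughout $[t,t+h)\cap[s,T]$,
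\begin{equation}\label{eq:markov}
\E\big(N^\varphi_{t+h}-N^\varphi_t\,\big|\,\mathscr F_t\big)=(S_h^u\varphi-\varphi)(Y_t).
\end{equation}

\begin{lemma}\label{lem:above}
Under Assumptions \ref{as:coef} and \ref{as:exit}, there is a subsolution $w$ with $|w|\le C(1+|x|^2)$, continuous and equal to $g$ at every point of $\partial^*Q$, such that $w(y)\ge V_\nu(y)$ for all $y$ and $\nu$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $(u_j)$ be a dense sequence in $\sU$. For $n\ge1$ and $h=2^{-n}$, define $v_n$ by
\begin{equation}\label{eq:rec}
v_n=g\ \text{ on }\partial^*Q,\qquad v_n=\min_{j\le n}S_h^{u_j}v_n\ \text{ on }\Qb .
\end{equation}
This is a finite backward recursion over time strips of width $h$, since $Y_{s+h}$ either lies in $\partial^*Q$ or has time coordinate $s+h$. So $v_n$ is Borel and of polynomial growth.

Given $y$ and $\nu$, define a control $U$ successively on the intervals $[s+ih,s+(i+1)h)$, by using the first $u_j$ which attains the minimum in \eqref{eq:rec} at $Y_{s+ih}$. By \eqref{eq:markov}, $\E N^{v_n}_{s+ih}$ does not depend on $i$. Taking $i=0$ and $i$ large gives $v_n(y)=J_\nu(y,U)$. Hence $v_n\ge V_\nu$ and, by Lemma \ref{lem:bdry}, $|v_n-g|\le\omega$.

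The function $v:=\limsup_nv_n$ obeys the same two bounds. So $w:=v^*$ has all the required properties, except possibly the subsolution inequality.

\medskip\noindent\textbf{Step 2.} Fix $u=u_j$, and now let $h=2^{-m}$. For $n\ge\max(j,m)$, iterating $v_n\le S^u_{2^{-n}}v_n$ gives $v_n\le S^u_hv_n$. The $v_n$ share a quadratic bound, so Fatou's lemma gives $v\le S_h^uv$.

Let $w-\varphi$ have a local maximum at $\bar y\in Q$, with $w(\bar y)=\varphi(\bar y)$. Replace $\varphi$ by $\zeta\varphi+(1-\zeta)C(1+|x|^2)$, where $\zeta$ is a cut-off with small support which equals $1$ near $\bar y$. Then $\varphi\ge w$ on $\Qb$, and \eqref{eq:ito} applies. By the definition of $v^*$, there are $y_m=(s_m,x_m)\to\bar y$ with $v(y_m)\ge\varphi(y_m)-h^2$. Since $v\le S_h^uv\le S_h^u\varphi$, the process started at $y_m$ satisfies
\[
-h\le\frac{S_h^u\varphi(y_m)-\varphi(y_m)}{h}=\E\left(\frac1h\int_{s_m}^{(s_m+h)\wedge\tau}\cG^u\varphi(Y_t)\,dt\right).
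\]
By \eqref{eq:mom}, $\sup_{t\le s_m+h}|Y_t-\bar y|\to0$ in probability as $m\to\infty$, and in particular $\mathbb P(\tau\le s_m+h)\to0$. The variable inside the expectation therefore tends to $\cG^u\varphi(\bar y)$ in probability. It is bounded in $L^2$, again by \eqref{eq:mom}. Thus $\cG^u\varphi(\bar y)\ge0$ for every $u=u_j$, and by continuity for every $u\in\sU$.
\end{proof}

\subsection{The Dynamic Programming Principle}

\begin{theorem}\label{thm:DP}
Under Assumptions \ref{as:coef} and \ref{as:exit}, $V$ is the subsolution of Lemma \ref{lem:above}, and $V(y)=V_\nu(y)$ for every $y=(s,x)\in\Qb$ and every reference system $\nu$ on $[s,T]$. For every control $U$ on $\nu$ and every stopping time $\eta\ge s$,
\begin{equation}\label{eq:DP}
V(y)\le\E\left(\int_s^{\eta\wedge\tau}\cL(Y_t,U_t)\,dt+V(Y_{\eta\wedge\tau})\right)\le J_\nu(y,U).
\end{equation}
In particular, for each $\eps>0$, every $\nu$ carries a control for which the middle term is at most $V(y)+\eps$ for all $\eta$ simultaneously. Thus $V$ has the property (DP) of~\cite[Definition 4.5]{GH}.
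\end{theorem}

\begin{proof}
Let $w$ be given by Lemma \ref{lem:above}. We claim that, for any $y,\nu,U$ and any stopping times $s\le\eta\le\eta'$,
\begin{equation}\label{eq:submart}
\E N^w_\eta\le\E N^w_{\eta'} .
\end{equation}
This is trivial for $y\in\partial^*Q$. For $y\in Q$ and large $j$, let $\tau_j$ be the first time at which $|Y|\ge j$ or $\operatorname{dist}(Y,\partial^*Q)\le1/j$. Then $\tau_j\uparrow\tau$, and up to $\tau_j$ the process stays in a fixed compact set $E\subset Q$. Take $\varphi_\eps$ from Proposition \ref{prop:smooth}. By \eqref{eq:ito} and \eqref{eq:almost},
\[
\E N^{\varphi_\eps}_{\eta\wedge\tau_j}\le\E N^{\varphi_\eps}_{\eta'\wedge\tau_j}+\eps T .
\]
By \eqref{eq:close} and upper semicontinuity, $\varphi_\eps\to w$ pointwise and boundedly on $E$. Hence $\E N^w_{\eta\wedge\tau_j}\le\E N^w_{\eta'\wedge\tau_j}$.

Now let $j\to\infty$. On $\{\eta<\tau\}$ we eventually have $\eta\wedge\tau_j=\eta$, while on $\{\eta\ge\tau\}$ we can use the continuity of $w$ at $Y_\tau\in\partial^*Q$. In both cases $N^w_{\eta\wedge\tau_j}\to N^w_\eta$, and likewise for $\eta'$. Dominated convergence, justified by \eqref{eq:mom}, proves \eqref{eq:submart}.

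Since $N^w_s=w(y)$ and $N^w_T=N^g_T$, we obtain
\[
w(y)\le\E N^w_\eta\le J_\nu(y,U).
\]
So $w\le V\le V_\nu\le w$, and the last display is \eqref{eq:DP}. For the remaining assertion, choose $U$ with $J_\nu(y,U)\le V_\nu(y)+\eps$.
\end{proof}

\subsection{Continuity and the Viscosity Property}

\begin{theorem}\label{thm:exist}
Under Assumptions \ref{as:coef} and \ref{as:exit}, $V$ is continuous on $\Qb$, satisfies $|V|\le C(1+|x|^2)$, and is a viscosity solution of \eqref{eq:HJB}.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:DP}, $V$ is a subsolution of quadratic growth, and $V=V_*=g$ on $\partial^*Q$. It suffices to show that $V_*$ is a supersolution. The comparison principle in Theorem \ref{thm:comp}, whose proof uses only Proposition \ref{prop:smooth}, then gives $V\le V_*$, and so $V=V_*$.

Suppose that $V_*-\varphi$ has a local minimum, equal to $0$, at $\bar y\in Q$, and that $\min_u\cG^u\varphi(\bar y)>0$. Subtract $|y-\bar y|^4$ from $\varphi$. For small $r>0$, the set $B:=\{y\in\Qb:|y-\bar y|\le r\}$ then lies in $Q$, and on $B$
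\[
\cG^u\varphi\ge0\ \text{ for all }u,\qquad V(y)\ge\varphi(y)+|y-\bar y|^4 .
\]
Start from $y\in B$ with any $\nu$ and $U$, and let $\eta$ be the first time at which $|Y-\bar y|=r$. We have $\eta<\tau$, because $Y_\tau\notin B$. By \eqref{eq:DP} and \eqref{eq:ito},
\[
J_\nu(y,U)\ge\E N^V_\eta\ge\E N^\varphi_\eta+r^4\ge\varphi(y)+r^4 .
\]
Thus $V\ge\varphi+r^4$ on $B$, which contradicts $V_*(\bar y)=\varphi(\bar y)$.
\end{proof}

\section{Uniqueness of the Viscosity Solution}\label{sec:unique}

A smoothed subsolution is an admissible test function for any supersolution, and this gives comparison directly. The two functions need only be semicontinuous, and their boundary values need only be ordered.

\begin{theorem}\label{thm:comp}
Under Assumption \ref{as:coef}, let $w_1$ be a subsolution and $w_2$ a supersolution, with $|w_1|+|w_2|\le C(1+|x|^m)$ for some integer $m\ge1$. If $w_1\le w_2$ on $\partial^*Q$, then $w_1\le w_2$ on $\Qb$. Consequently \eqref{eq:HJB} has at most one viscosity solution of polynomial growth. If Assumption \ref{as:exit} also holds, that solution exists and is $V$.
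\end{theorem}

\begin{proof}
Let $\chi(t,x):=\mathrm e^{-\mu t}(1+|x|^2)^m$. Since $F$ and $G$ grow at most linearly, we can fix $\mu>0$ so large that $\cA^u\chi\le-\chi$ on $\Qb$ for all $u$. If comparison fails, then for some $c>0$ the upper semicontinuous function
\[
f:=w_1-c\chi-w_2
\]
is positive somewhere. It is negative on $\partial^*Q$ and for large $|x|$. Hence $\{f\ge0\}$ is a nonempty compact subset of $Q$. Let $E\subset Q$ be a compact neighborhood of it in $\Qb$.

Apply Proposition \ref{prop:smooth} to $w_1$ and $E$, and let $y_\eps$ maximize $\varphi_\eps-c\chi-w_2$ over $E$. By the lower bound in \eqref{eq:close}, the maximum is at least $-\eps$. Along a sequence $\eps\to0$, the points $y_\eps$ converge to some $\bar y$. The upper bound in \eqref{eq:close} and semicontinuity give $f(\bar y)\ge0$.

So, for small $\eps$ in this sequence, $E$ is a neighborhood of $y_\eps$ in $\Qb$, and $w_2-(\varphi_\eps-c\chi)$ has a local minimum at $y_\eps$. The supersolution inequality and \eqref{eq:almost} yield
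\[
0\ge\min_u\big(\cG^u\varphi_\eps-c\,\cA^u\chi\big)(y_\eps)\ge-\eps+c\,\mathrm e^{-\mu T},
\]
which is false for small $\eps$. This proves comparison. Applying it in both directions gives uniqueness, and the last assertion then follows from Theorem \ref{thm:exist}.
\end{proof}

\end{document}
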